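\documentclass[12pt]{amsart}
\usepackage{amssymb,amsfonts}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bbE}{{\mathbb E}}
\newcommand{\bbP}{{\mathbb P}}
\newcommand{\bbR}{{\mathbb R}}
\newcommand{\bbZ}{{\mathbb Z}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title[Non-uniform Berry-Esseen theorems for Markov random fields]{Non-uniform Berry-Esseen theorems for Markov random fields with a spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove non-uniform Berry-Esseen theorems for Markov random fields whose block Glauber dynamics has a spectral gap. No stationarity or further mixing is assumed. On graphs of polynomial growth of order $d$ we treat sums of observables which can be approximated in $L^p$, $4<p\leq\infty$, by functions of range $r$ at rate $r^{-a}$, $a>4d$. For $p=\infty$ and uniform bounds on the observables, the error at the point $x$ is $O(\sigma^{-1}e^{-c\sqrt{|x|}})$, however slowly the standard deviation $\sigma$ tends to infinity. For finite $p$ we get a Lyapunov type bound with the weight $(1+|x|)^{-p}$. On general graphs of bounded degree, sums of uniformly bounded observables of bounded range obey the central limit theorem at a rate $\sigma^{-\alpha}$, $\alpha>0$, with $\alpha=1$ under subexponential growth. Ising models on trees show that $\alpha=1$ can fail without a restriction on the growth.
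\end{abstract}
\maketitle

\section{Introduction}

\subsection{Berry-Esseen theorems}
Let $S_n$ be a centered sum of $n$ weakly dependent random variables with standard deviation $\sigma_n\to\infty$, and let $\Phi$ be the standard normal distribution function. For bounded summands, the best general estimate one can hope for is
\begin{equation}\label{unif}
\sup_x|\bbP(S_n\leq \sigma_nx)-\Phi(x)|=O(\sigma_n^{-1}).
\end{equation}
Most proofs of \eqref{unif} under dependence need $\sigma_n^2$ to be of order $n$. Without stationarity this is a real restriction, since the summands may cancel almost completely. Dolgopyat and Hafouta removed it for uniformly elliptic inhomogeneous Markov chains \cite{DH1} and for sequences of expanding maps \cite{DH2}. They use transfer operators, and they cut the time axis into intervals whose variances are of order one. Both tools are one dimensional.

For random fields the picture is less complete. The classical bounds under mixing conditions lose logarithmic factors or powers \cite{GR,Tak}. Liu and Austern \cite{LA} obtain optimal rates in transport distances, for stationary mixing fields with variance of order $n$. For variables with values in $\{0,\dots,n\}$ whose generating polynomials have no zeros in a fixed neighborhood of $1$, Michelen and Sahasrabudhe \cite{MS} obtain the rate $\sigma_n^{-1}\log n$. Garoni and Perez \cite{GP} prove Berry-Esseen bounds for high temperature Ising models, using a log-Sobolev inequality for the Glauber dynamics which is uniform in the volume and the boundary condition.

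\subsection{Main results: non-uniform estimates from a spectral gap}
A non-uniform Berry-Esseen theorem improves \eqref{unif} by a factor which decays in $x$. Such estimates go back to Nagaev \cite{Nag} for independent summands. See \cite{CS} for local dependence and \cite{Jir} for stationary functions of an iid sequence.

Our starting point is the paper of Hafouta \cite{Haf}. It derives the factor $(1+|x|)^{-s}$ from the assumption that derivatives of $\log\bbE[e^{itS_n}]$ are $O(\sigma_n^2)$ in a fixed neighborhood of $t=0$. In most of its examples this assumption comes from a spectral gap of transfer operators. This suggests a question: does a spectral gap still give the optimal non-uniform estimates, with no condition on the growth of the variance, when there is no time axis?

We answer this for Markov random fields, with the generator of the Glauber dynamics in the role of the transfer operator. Assuming that this generator has a spectral gap in $L^2$, we prove the following.
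\begin{itemize}
\item On $\bbZ^d$, and on any graph of polynomial growth of order $d$, the error is $O(\sigma_n^{-1}e^{-c\sqrt{|x|}})$ for uniformly bounded observables which are uniformly approximable by functions of range $r$ at rate $r^{-a}$, $a>4d$. The variance may diverge arbitrarily slowly (Theorem \ref{A}).
\item If the bounds on the observables hold only in $L^p$, $p>4$, a Lyapunov type estimate holds. It reads $O(n^{-1/2}(1+|x|)^{-p})$ when the variance is of order $n$ (Theorem \ref{A}).
\item On every graph of bounded degree, uniformly bounded observables of bounded range satisfy the first estimate with $\sigma_n^{-\alpha}$ in place of $\sigma_n^{-1}$, for some $\alpha>0$. One can take $\alpha=1$ under subexponential growth (Theorem \ref{B}), but not in general (Proposition \ref{tree}).
\end{itemize}
The field may be inhomogeneous, have continuous spins and obey hard constraints. The gap is required of a single measure, and not uniformly over boundary conditions. To the best of our knowledge, even \eqref{unif} is new under this hypothesis. For standard Borel state spaces, Theorem \ref{A} contains the estimates of \cite{DH1,Haf} on $\bbP(S_n\leq\sigma_nx)-\Phi(x)$ for uniformly elliptic chains (Section \ref{MC}). We do not claim that the thresholds $p>4$ and $a>4d$ are sharp. For stationary functions of an iid sequence, \cite{Jir} needs much less.

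The proof does not use characteristic functions. It belongs to the circle of ideas around second order Poincar\'e inequalities \cite{Cha,NPR,LPS}, where Stein's method is combined with the inverse of a generator. Indicator functions are handled by the monotonicity argument of Shao and Zhang \cite{SZ,Zh}. In \cite{Cha,NPR,LPS} the underlying variables are independent, and the Gaussian and Poisson semigroups satisfy an exact commutation relation with the gradient. We replace that relation by an interpolation inequality. Second differences along the semigroup decay exponentially in $L^2$, and there they are controlled by the true variance of the sum. In $L^p$ they grow only as fast as the geometry of the graph allows. Stein's method needs them in $L^4$, which lies in between.

\section{Main abstract results}\label{Main}
Let $V$ be the vertex set of a connected, finite or countable, graph with degrees at most $D$. Denote by $\rho$ the graph distance and by $B(v,r)$ the closed balls, and set $\Upsilon(r)=\sup_v|B(v,r)|$. Let $\xi=(\xi_v)_{v\in V}$ be random variables with values in standard Borel spaces, and put $\cF_U=\sigma(\xi_v:v\in U)$. Throughout, $\xi$ is a \emph{Markov random field}: for each finite $U$, the conditional law of $\xi_U$ given $\cF_{V\setminus U}$ depends only on the spins adjacent to $U$. A function of $\xi$ is \emph{local} if it depends on finitely many spins.

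Fix an integer $\ell\geq0$ and define
$$
E_vF=\bbE[F|\cF_{V\setminus B(v,\ell)}],\qquad Q_v=\mathrm{Id}-E_v,\qquad \cE(F)=\sum_{v\in V}\|Q_vF\|_2^2 .
$$

\begin{assumption}\label{Gap}
There is $\gamma\in(0,1]$ such that $\gamma\Var(F)\leq\cE(F)$ for all bounded local $F$.
\end{assumption}

\begin{remark}
$\cE$ is the Dirichlet form of the dynamics which resamples each block $B(v,\ell)$ at rate one. For $\ell=0$ this is the usual Glauber dynamics. Assumption \ref{Gap} becomes weaker as $\ell$ increases. Examples are given in Sections \ref{Ex1} and \ref{Ex2}.
\end{remark}

Let $I\subset V$ be finite and let $f_u$, $u\in I$, be real square integrable functions of $\xi$. Set
$$
S=\sum_{u\in I}(f_u-\bbE f_u),\qquad\sigma^2=\Var(S),\qquad \Delta(x)=|\bbP(S\leq\sigma x)-\Phi(x)|.
$$

\begin{assumption}\label{Obs}
For some $p\in(4,\infty]$ and $a>0$ there are numbers $m_u$ such that
$$
\|f_u\|_p\leq m_u,\qquad \|f_u-\bbE[f_u|\cF_{B(u,r)}]\|_p\leq m_ur^{-a},\qquad u\in I,\ r=1,2,\dots
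$$
We write $m=(\sum_um_u^p)^{1/p}$, and $m=\max_um_u$ when $p=\infty$.
\end{assumption}

\begin{theorem}\label{A}
Suppose that $\Upsilon(r)\leq A(1+r)^d$ for all $r$, that Assumptions \ref{Gap} and \ref{Obs} hold with $a>4d$, and that $0<m\leq\sigma$. Then for all $x\in\bbR$,
\begin{align}
\Delta(x)&\leq C\,\frac m\sigma\, e^{-c\sqrt{|x|}}&&\text{if }p=\infty,\label{Ainf}\\
\Delta(x)&\leq C\Big(\frac m\sigma\Big)^{\frac p{p-2}}(1+|x|)^{-p}&&\text{if }p<\infty.\label{Ap}
\end{align}
The constants $C,c>0$ depend only on $A,d,\ell,\gamma,a,p$.
\end{theorem}

\begin{remark}
The number of summands does not appear in \eqref{Ainf}. The rate $\sigma^{-1}$ is exact for integer valued sums with $m$ bounded and $\sigma\geq1$, since by Chebyshev's inequality they have an atom of mass at least $c/\sigma$. If $|I|=n$, $m_u=O(1)$ and $\sigma^2\geq cn$, the rate in \eqref{Ap} is $n^{-1/2}$.
\end{remark}

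Our second result allows any graph of bounded degree.

\begin{theorem}\label{B}
Let Assumption \ref{Gap} hold. Suppose that, for a fixed integer $r$, each $f_u$ is $\cF_{B(u,r)}$-measurable with $|f_u|\leq m$, where $0<m\leq\sigma$. Then there are $\alpha=\alpha(D,\ell,\gamma)>0$ and $C,c>0$ depending only on $D,\ell,\gamma,r$ such that
$$
\Delta(x)\leq C(m/\sigma)^\alpha e^{-c\sqrt{|x|}},\qquad x\in\bbR.
$$
Moreover, there is $h_0=h_0(D,\ell,\gamma)>0$ such that one can take $\alpha=1$ whenever $\Upsilon(s)\leq Ae^{h_0s}$ for all $s$. In that case $C$ and $c$ may also depend on $A$.
\end{theorem}

\subsection{Gaussian estimates of expectations, and Lindeberg's condition}

\begin{corollary}
In the setting of Theorem \ref{A}, let $b(x)$ be the right hand side of \eqref{Ainf} or \eqref{Ap}, as appropriate, and let $Z$ be standard normal. For every locally absolutely continuous $h$ with $\int|h'|b<\infty$,
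$$
|\bbE h(S/\sigma)-\bbE h(Z)|\leq\int|h'(x)|\,b(x)\,dx .
$$
\end{corollary}
\begin{proof}
The tails of $S/\sigma$ and $Z$ are bounded by a multiple of $b$, so we may integrate by parts.
\end{proof}

\begin{corollary}
Consider a sequence of fields satisfying Assumption \ref{Gap} with the same $D,\ell,\gamma$. Let $S_n=\sum_uf_{n,u}$ be finite sums of centered, square integrable, $\cF_{B(u,r)}$-measurable variables, with $r$ fixed and $\sigma_n^2=\Var(S_n)>0$. If
$$
\sigma_n^{-2}\sum_u\bbE[f_{n,u}^2;\,|f_{n,u}|>\varepsilon\sigma_n]\to0\quad\text{for every }\varepsilon>0,
$$
then $S_n/\sigma_n$ converges in distribution to the standard normal law.
\end{corollary}
\begin{proof}
The hypothesis holds along some sequence $\varepsilon_n\to0$. Put $g_{n,u}=f_{n,u}\mathbf 1\{|f_{n,u}|>\varepsilon_n\sigma_n\}$. By Lemma \ref{Prop}(ii) below and locality,
$\gamma\Var(\sum_ug_{n,u})\leq\cE(\sum_ug_{n,u})\leq C\sum_u\bbE g_{n,u}^2=o(\sigma_n^2)$. Now apply Theorem \ref{B} to the functions $f_{n,u}-g_{n,u}$.
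\end{proof}

\section{Proofs of Theorems \ref{A} and \ref{B}}

\subsection{Reduction to bounded local observables}
In Theorem \ref{A}, replace $f_u$ by $\bbE[\tau_N(f_u)|\cF_{B(u,N)}]$, where $\tau_N(y)=\max(-N,\min(y,N))$. Since $\tau_N$ is $1$-Lipschitz, the new functions satisfy Assumption \ref{Obs} with $2m_u$. They converge to $f_u$ in $L^2$ as $N\to\infty$. The estimates pass to the limit at continuity points of the distribution function, and then everywhere by right continuity. So it suffices to prove Theorem \ref{A} for bounded local $f_u$, with $m\leq4\sigma$.

From now on the $f_u$ are bounded and local and, after rescaling, $\sigma=1$. Considering also $-S$, it is enough to treat $x\geq0$. Constants $C,c$ depend only on the parameters listed in the theorem being proved. In particular they do not depend on $t,T,q$ or $x$.

\subsection{The Glauber semigroup}
Let $\xi^v$ be obtained from $\xi$ by resampling the block $B(v,\ell)$ from its conditional law, and put $\nabla_vF=F(\xi)-F(\xi^v)$. The pair $(\xi,\xi^v)$ is exchangeable, and
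$$
\|Q_vF\|_q\leq\|\nabla_vF\|_q\leq2\|Q_vF\|_q,\qquad \bbE[\nabla_vF\,\nabla_vG]=2\bbE[Q_vF\,Q_vG].
$$
Set $r_0=2\ell+2$ and $K=(D+1)^{r_0}$, and call $v,w$ \emph{far} if $\rho(v,w)\geq r_0$. In that case the two blocks are conditionally independent given the remaining spins. Hence $Q_v$ and $Q_w$ commute, and resampling the blocks independently gives four configurations $\xi,\xi^v,\xi^w,\xi^{vw}$ with the same law. The second difference
$$
\nabla_w\nabla_vF=F(\xi)-F(\xi^v)-F(\xi^w)+F(\xi^{vw})
$$
does not change if $F$ is replaced by $Q_wQ_vF$. Therefore
\begin{equation}\label{second}
\|\nabla_w\nabla_vF\|_q\leq4\|Q_wQ_vF\|_q\qquad\text{for far }v,w.
\end{equation}

The form $\cE$ on $\{F\in L^2:\cE(F)<\infty\}$ is closed and densely defined. Let $L\geq0$ be its operator and $P_t=e^{-tL}$. By the monotone convergence theorem for quadratic forms \cite{Sim}, $P_t$ is the strong limit of $\exp(-t\sum_{v\in U}Q_v)$ as the finite set $U$ increases to $V$. In particular, $P_t$ is a contraction of each $L^q$, $2\leq q\leq\infty$. If $\sum_v\|Q_vF\|_2<\infty$, then $F$ is in the domain of $L$ and $LF=\sum_vQ_vF$. The first part of the next lemma is the standard finite speed of propagation (cf.\ \cite{Mar}).

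\begin{lemma}\label{Prop}
(i) Let $f$ be bounded and $\cF_{B(u,r)}$-measurable. For $2\leq q\leq\infty$, integers $s\geq1$ and $\lambda\geq0$,
$$
\|P_tf-\bbE[P_tf|\cF_{B(u,r+s)}]\|_q\leq2\Upsilon(r+\ell)\exp(Ke^\lambda t-\lambda s/r_0)\|f\|_q .
$$
If $\rho(u,v)>r+s+\ell$, then $\|Q_vP_tf\|_q$ is at most twice the right hand side.

(ii) Under Assumption \ref{Gap}, $\gamma\Var(F)\leq\cE(F)$ for every $F\in L^2$. Thus $L\geq\gamma$ on centered functions.
\end{lemma}
\begin{proof}
(i) It suffices to prove the first bound for the approximating semigroups. Attach independent rate one Poisson clocks to the sites of $U$. Then $\exp(-t\sum_{v\in U}Q_v)f$ is the average, over the clocks, of $E_{v_N}\cdots E_{v_1}f$, where $v_1,\dots,v_N$ are the successive rings up to time $t$.

If $g$ is $\cF_J$-measurable, then $E_vg=g$ unless $B(v,\ell)$ meets $J$, and in any case $E_vg$ is $\cF_{J\cup B(v,\ell+1)}$-measurable. So the product above is $\cF_{B(u,r+s)}$-measurable unless there is a time ordered chain of $k=\lceil s/r_0\rceil$ rings which starts in $B(u,r+\ell)$ and makes steps of length less than $r_0$. The expected number of such chains is at most
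$$
\Upsilon(r+\ell)(Kt)^k/k!\leq\Upsilon(r+\ell)\exp(Ke^\lambda t-\lambda k).
$$
Discarding the clock configurations which contain a chain gives an $\cF_{B(u,r+s)}$-measurable approximation, whose $L^q$ error is at most this number times $\|f\|_q$. Passing to the conditional expectation at most doubles the error. For the last claim, note that $Q_v$ annihilates $\cF_{B(u,r+s)}$-measurable functions and has norm at most $2$ on $L^q$.

(ii) For $f$ as in (i) let $g_s=\bbE[P_tf|\cF_{B(u,s)}]$. These functions are bounded and local, and
$$
\cE(g_{s+1}-g_s)^{1/2}\leq\Upsilon(s+1+\ell)^{1/2}\|g_{s+1}-g_s\|_2.
$$
This is summable in $s$, by (i) with $\lambda$ large. So $P_tf$ is a limit of bounded local functions in the form norm. The functions $P_tf$, $t>0$, are dense in the domain of $\cE$, because $P_t$ maps $L^2$ continuously into this domain and converges strongly to the identity on it as $t\to0$.
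\end{proof}

\subsection{Second differences and the main propositions}
A \emph{weight} is a nondecreasing function $\omega$ with $\omega(0)=1$ such that $\omega_{vw}:=\omega(\rho(v,w))$ satisfies $\sup_v\sum_w\omega_{vw}^{-1}<\infty$. By Schur's test,
\begin{equation}\label{Schur}
\text{the matrix }(\omega_{vw}^{-1})\text{ is bounded on }\ell^q(V),\text{ uniformly in }1\leq q\leq\infty.
\end{equation}
The weight will be chosen separately for each theorem, and until then constants may depend on $\omega$ and on the above supremum. For $b\in\{1,2\}$ and $2\leq q\leq\infty$ define
$$
n_v^{q,b}(F)=\sup_w\omega_{vw}^b\|Q_wQ_vF\|_q,\qquad [F]_{q,b}=\big\|(n_v^{q,b}(F))_{v}\big\|_{\ell^q(V)}.
$$
Taking $w=v$ shows that $n_v^{q,b}(F)\geq\|Q_vF\|_q$. For bounded $F$ put
$$
\Gamma(F)=\frac12\sum_v\bbE[\nabla_vF\,\nabla_vS\,|\,\xi],\qquad
\Gamma^*(F)=\sum_v\bbE\big[|\nabla_vF|\,\nabla_vS\,\big|\,\xi\big].
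$$
These sums are finite since $S$ is local, and $\bbE\Gamma^*(F)=0$ by exchangeability.

\begin{lemma}\label{Calc}
(i) For $4<p\leq\infty$ define $\theta\in(0,\frac12]$ by $\frac14=\frac\theta2+\frac{1-\theta}p$. Then
$$
[F]_{4,1}\leq\cE(F)^{\theta/2}\,[F]_{p,2}^{1-\theta}.
$$

(ii) If $F=\sum_uF_u$ is a finite sum with $\|Q_vF_u\|_q\leq c_u\,\omega(2\rho(u,v))^{-b-1}$ for all $u,v$, then $[F]_{q,b}\leq C\|(c_u)\|_{\ell^q}$.

(iii) Let $q\geq4$ and let $G=\sum_vg_v$ be either of the sums defining $\Gamma(F)$ and $\Gamma^*(F)$. Then
$$
\|Q_wg_v\|_{q/2}\leq C\omega_{vw}^{-b}\,n_v^{q,b}(F)\,n_v^{q,b}(S).
$$
In particular, $\cE(G)^{1/2}\leq C[F]_{4,1}[S]_{4,1}$.
\end{lemma}
\begin{proof}
(i) We have $\|Q_wQ_vF\|_4\leq\|Q_vF\|_2^\theta\|Q_wQ_vF\|_p^{1-\theta}$. As $2(1-\theta)\geq1$, this gives $n_v^{4,1}(F)\leq\|Q_vF\|_2^\theta\, n_v^{p,2}(F)^{1-\theta}$. Apply H\"older's inequality in $v$.

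(ii) One of $\rho(u,v)$ and $\rho(u,w)$ is at least $\rho(v,w)/2$. So for far $v,w$,
$$
\|Q_wQ_vF_u\|_q\leq2\min(\|Q_vF_u\|_q,\|Q_wF_u\|_q)\leq2c_u\omega_{vw}^{-b}\omega_{uv}^{-1}.
$$
For the other pairs $\omega_{vw}\leq\omega(r_0)$, and the same final bound holds up to a constant since $\|Q_wQ_vF_u\|_q\leq2\|Q_vF_u\|_q$. Sum over $u$ and use \eqref{Schur}.

(iii) Both $\Psi(y,z)=yz$ and $\Psi(y,z)=|y|z$ satisfy $|\Psi(y,z)-\Psi(y',z')|\leq|y-y'||z|+|y'||z-z'|$. If $v,w$ are far, resampling at $w$ does not alter the conditional law of the block at $v$. Hence
$$
\|Q_wg_v\|_{q/2}\leq\|\nabla_wg_v\|_{q/2}\leq\|\nabla_w\nabla_vF\|_q\|\nabla_vS\|_q+\|\nabla_vF\|_q\|\nabla_w\nabla_vS\|_q,
$$
and \eqref{second} applies. For the other pairs use $\|Q_wg_v\|_{q/2}\leq2\|\nabla_vF\|_q\|\nabla_vS\|_q$. The last claim follows from the case $q=4$, $b=1$, by \eqref{Schur} and the Cauchy-Schwarz inequality.
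\end{proof}

The theorems will be deduced from the next two propositions. Both hold under Assumption \ref{Gap}, and they are proved in Sections \ref{PfStein} and \ref{PfMom}. Set
$$
R_q(T)=\int_0^T\big(\|\Gamma(P_tS)-\bbE\Gamma(P_tS)\|_q+\|\Gamma^*(P_tS)\|_q\big)\,dt .
$$

\begin{proposition}\label{Stein}
For all $T\geq0$, $x\geq0$ and $4\leq q<\infty$,
\begin{align}
\Delta(x)&\leq C\big(R_2(T)+e^{-\gamma T}\big)\big(e^{-x^2/4}+\bbP(S>x/2)^{1/2}\big),\label{St1}\\
\|(S-x)_+\|_q&\leq\|P_TS\|_q+\sqrt q\,\big(\bbP(S>x)^{1/q}+R_{q/2}(T)^{1/2}\big).\label{St2}
\end{align}
\end{proposition}

\begin{proposition}\label{Mom}
For bounded $F$ and $2\leq q\leq q'\leq\infty$ with $q$ finite,
$$
\|F-\bbE F\|_q\leq Cq\big(\cE(F)^{1/2}+q[F]_{q',1}\big).
$$
\end{proposition}

\subsection{Proof of Theorem \ref{A} relying on Propositions \ref{Stein} and \ref{Mom}}
Take $\omega(s)=(1+s)^{a/4}$. This is a weight because $a/4>d$, and $\omega(2s)\leq C\omega(s)$. With $\theta$ as in Lemma \ref{Calc}, set
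$$
\delta=m^{2(1-\theta)}\leq16 .
$$
Thus $\delta=m^{p/(p-2)}$ for finite $p$, and $\delta=m$ for $p=\infty$.

\subsubsection{Polynomial growth in $L^p$}
We claim that
\begin{equation}\label{grad}
\|Q_vP_tf_u\|_p\leq C(1+t)^am_u\,\omega_{uv}^{-4}.
\end{equation}
Write $\rho=\rho(u,v)$ and let $C_1=8eKr_0$. If $\rho\leq C_1(1+t)$, the trivial bound $2m_u$ suffices. Otherwise put $r=\lfloor\rho/2\rfloor$ and $s=\rho-r-\ell-1\geq\rho/4$. Applying Lemma \ref{Prop}(i) with $\lambda=1$ to $\bbE[f_u|\cF_{B(u,r)}]$ we get
$$
\|Q_vP_tf_u\|_p\leq2m_ur^{-a}+4m_u\Upsilon(r+\ell)e^{-\rho/(8r_0)}\leq Cm_u(1+\rho)^{-a},
$$
which proves \eqref{grad}.

Arguing as in Lemma \ref{Calc}(ii), for $t\leq1$ we have $\|Q_vQ_wP_tf_u\|_p\leq Cm_u\max(\omega_{uv},\omega_{uw})^{-4}$. Summing over $w$ gives $\|Q_vLP_tf_u\|_p\leq Cm_u\omega_{uv}^{-3}$. Lemma \ref{Calc}(ii) now yields
\begin{equation}\label{Lp}
[P_tS]_{p,2}\leq C(1+t)^am\quad(t\geq0),\qquad [LP_tS]_{p,2}\leq Cm\quad(t\leq1).
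\end{equation}

\subsubsection{Interpolation with the variance}
Since $S$ is centered and $\|S\|_2=1$, the spectral theorem gives
\begin{equation}\label{L2}
\cE(P_tS)\leq t^{-1}e^{-\gamma t},\qquad\cE(LP_tS)\leq Ct^{-3}.
\end{equation}
These bounds involve only the variance of $S$, and not the sizes of its summands. By \eqref{Lp}, \eqref{L2} and Lemma \ref{Calc}(i),
$$
[P_tS]_{4,1}\leq C\sqrt\delta\,k(t),\qquad k(t):=t^{-\theta/2}(1+t)^ae^{-\gamma\theta t/2},
$$
and $[LP_tS]_{4,1}\leq C\sqrt\delta\,t^{-3\theta/2}$ for $t\leq1$. The function $k$ is integrable on $(0,\infty)$, since $0<\theta\leq\frac12$. Also $3\theta/2<1$, so the identity $S=P_1S+\int_0^1LP_tS\,dt$ and Minkowski's inequality give $[S]_{4,1}\leq C\sqrt\delta$.

Let $G_t$ be $\Gamma(P_tS)$ or $\Gamma^*(P_tS)$. Then
\begin{equation}\label{G}
\cE(G_t)^{1/2}\leq C\delta k(t),\qquad [G_t]_{p/2,1}\leq C[P_tS]_{p,2}[S]_{p,2}\leq C(1+t)^am^2 .
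\end{equation}
The first bound is the last claim of Lemma \ref{Calc}(iii). For the second, use part (iii) with $(q,b)=(p,2)$, followed by part (ii) with $(q,b)=(p/2,1)$ and H\"older's inequality.

By Lemma \ref{Prop}(ii) and \eqref{G}, $R_2(T)\leq C\delta$ for all $T$. Letting $T\to\infty$ in \eqref{St1},
\begin{equation}\label{key}
\Delta(x)\leq C\delta\big(e^{-x^2/4}+\bbP(S>x/2)^{1/2}\big),\qquad x\geq0.
\end{equation}
In particular, the uniform bound $\Delta(x)\leq C\delta$ holds.

\subsubsection{The tails}
By Proposition \ref{Mom} and \eqref{Lp}--\eqref{G}, for $T\geq1$ and finite $q\in[4,p]$,
\begin{equation}\label{high}
\|P_TS\|_q\leq Cq\big(e^{-\gamma T/2}+qT^am\big),\qquad R_{q/2}(T)\leq Cq\big(\delta+qT^{a+1}m^2\big).
\end{equation}

Suppose that $p=\infty$. Then \eqref{St2} with $T=1$ and $x=0$ gives $\|S_+\|_q\leq Cq^2$ for all $q\geq4$. By Markov's inequality, with $q$ a small multiple of $\sqrt x$ when $x$ is large, $\bbP(S>x)\leq Ce^{-c\sqrt x}$. Together with \eqref{key} this proves \eqref{Ainf}.

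Suppose that $p<\infty$. Let $M=\log(e+1/\delta)$, $T=2M/\gamma$ and $x_0=2\sqrt M$. The uniform bound gives $\bbP(S>x_0)\leq C\delta$, and $e^{-\gamma T/2}\leq\delta$. Since $m=\delta^{(p-2)/p}$ and $p>4$, we also have $T^{a+1}m\leq C\delta^{1/p}$. Hence \eqref{St2} and \eqref{high}, with $q=p$, yield
$$
\bbE[(S-x_0)_+^p]\leq C\delta .
$$
If $x\geq2x_0$, it follows that $\bbP(S>x)\leq C\delta x^{-p}$. In this range also $1-\Phi(x)\leq e^{-x_0^2}e^{-x^2/4}\leq C\delta x^{-p}$, so \eqref{Ap} holds. If $0\leq x\leq2x_0$, insert $\bbP(S>x/2)\leq e^{-x^2/8}+C\delta$ into \eqref{key} to get
$$
\Delta(x)\leq C\delta\big(e^{-x^2/16}+\sqrt\delta\big).
$$
Since $\sqrt\delta\,(1+2x_0)^p\leq C$, this gives \eqref{Ap} again. \qed

\subsection{Proof of Theorem \ref{B} relying on Propositions \ref{Stein} and \ref{Mom}}
If $\rho(v,w)\geq2r+r_0$ then $Q_wQ_vS=0$, so $Q_vS$ and $Q_wS$ are orthogonal. Thus $\|LS\|_2^2\leq C\cE(S)$. On the other hand $\cE(S)=\bbE[S\cdot LS]\leq\|LS\|_2$. Therefore $\cE(S)\leq C$, and $\cE(P_tS)\leq Ce^{-2\gamma t}$.

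Suppose that $\Upsilon(s)\leq Ae^{hs}$ with $h>0$. This always holds with $A=1$ and $h=\log(D+2)$. Take $\omega(s)=e^{2hs}$, and set
$$
\lambda=\max(1,12hr_0),\qquad\beta=12hr_0/\lambda\leq1,\qquad\kappa=\beta Ke^\lambda.
$$
By Lemma \ref{Prop}(i), the trivial bound $2m$, and the inequality $\min(1,y)\leq y^\beta$,
$$
\|Q_vP_tf_u\|_\infty\leq Cm\min\big(1,e^{Ke^\lambda t-\lambda\rho(u,v)/r_0}\big)\leq Cme^{\kappa t}\omega(2\rho(u,v))^{-3}.
$$
Parts (ii) and (i) of Lemma \ref{Calc} give, for all $t\geq0$,
$$
[P_tS]_{\infty,2}\leq Cme^{\kappa t},\qquad [P_tS]_{4,1}\leq C\sqrt m\,e^{(\kappa-\gamma)t/2}.
$$
By Proposition \ref{Mom}, $\|S\|_q\leq Cq^2$, so that $\bbP(S>x)\leq Ce^{-c\sqrt x}$. Combining \eqref{St1} with Lemmas \ref{Calc}(iii) and \ref{Prop}(ii) we obtain
$$
\Delta(x)\leq C\Big(m\int_0^Te^{(\kappa-\gamma)t/2}dt+e^{-\gamma T}\Big)e^{-c\sqrt x}.
$$
If $h=h_0:=\gamma/(40r_0K)$ then $\kappa<\gamma$, and letting $T\to\infty$ gives $\alpha=1$. If $h=\log(D+2)$ then $\kappa>\gamma$, and choosing $T$ with $e^{(\kappa+\gamma)T/2}=1/m$ gives $\alpha=2\gamma/(\kappa+\gamma)$. \qed

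\subsection{Proof of Proposition \ref{Stein}}\label{PfStein}
Let $\varphi$ be a primitive of $\varphi'=\psi_1-\psi_2$, where $\psi_1,\psi_2$ are nondecreasing, and put $\psi=\psi_1+\psi_2$. For all real $y,y'$,
$$
|\varphi(y)-\varphi(y')-(y-y')\varphi'(y)|\leq(y-y')(\psi(y)-\psi(y')).
$$
For $F=P_tS$ we have $\bbE[LF\cdot\varphi(S)]=\frac12\sum_v\bbE[\nabla_vF\,\nabla_v\varphi(S)]$. Hence
$$
\big|\bbE[LF\cdot\varphi(S)]-\bbE[\Gamma(F)\varphi'(S)]\big|\leq\frac12\sum_v\bbE\big[|\nabla_vF|\,\nabla_vS\,\nabla_v\psi(S)\big]=\bbE[\Gamma^*(F)\psi(S)],
$$
where the equality follows from exchangeability. Next, $S=P_TS+\int_0^TLP_tS\,dt$ and
$$
\int_0^T\bbE\Gamma(P_tS)\,dt=1-\varepsilon_T,\qquad\varepsilon_T:=\bbE[S\cdot P_TS]\in[0,e^{-\gamma T}].
$$
Integrating in $t$, for conjugate exponents $s\geq2$ and $s'$ we get
\begin{equation}\label{ident}
\big|\bbE[S\varphi(S)]-(1-\varepsilon_T)\bbE\varphi'(S)-\bbE[P_TS\cdot\varphi(S)]\big|\leq R_s(T)\,\big\||\psi_1(S)|+|\psi_2(S)|\big\|_{s'}.
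\end{equation}

To prove \eqref{St1}, take the solution
$$
\varphi(y)=\sqrt{2\pi}\,e^{y^2/2}\,\Phi(\min(x,y))\big(1-\Phi(\max(x,y))\big)
$$
of Stein's equation $\varphi'(y)-y\varphi(y)=\mathbf 1\{y\leq x\}-\Phi(x)$. The function $y\varphi(y)$ is increasing, and both $|y\varphi(y)|$ and $|\varphi(y)|$ are at most $1$ \cite[Lemma 2.3]{CGS}. So we may take
$$
\psi_1(y)=y\varphi(y)+1-\Phi(x),\qquad\psi_2(y)=\mathbf 1\{y>x\}.
$$
Since $1-\Phi(x)\leq e^{-x^2/2}$ and $(1+|y|)e^{y^2/2}\Phi(y)$ is bounded for $y\leq0$, the formula for $\varphi$ shows that
$$
|\varphi(y)|+|\psi_1(y)|+|\psi_2(y)|\leq C\big(e^{-x^2/4}+\mathbf 1\{y>x/2\}\big).
$$
As $\Delta(x)=|\bbE\varphi'(S)-\bbE[S\varphi(S)]|$ and $\|P_TS\|_2\leq e^{-\gamma T}$, the bound \eqref{St1} follows from \eqref{ident} with $s=2$.

To prove \eqref{St2}, take $\varphi(y)=(y-x)_+^{q-1}$, $\psi_1=\varphi'$, $\psi_2=0$ and $s=q/2$. Let $z=\|(S-x)_+\|_q$. Then $z^q\leq\bbE[S\varphi(S)]$ and $\bbE\varphi'(S)\leq q\,\bbP(S>x)^{2/q}z^{q-2}$. So \eqref{ident} and H\"older's inequality give
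$$
z^q\leq\|P_TS\|_q\,z^{q-1}+q\big(\bbP(S>x)^{2/q}+R_{q/2}(T)\big)z^{q-2},
$$
which implies \eqref{St2}. \qed

\subsection{Proof of Proposition \ref{Mom}}\label{PfMom}
Put $|\nabla^+G|^2=\sum_v\bbE[(\nabla_vG)_+^2|\xi]$, so that $\bbE|\nabla^+G|^2=\cE(G)$. We first show, by the argument of Aida and Stroock \cite{AS}, that for nonnegative $G\in L^2$ and $q\geq2$,
\begin{equation}\label{AS}
\|G\|_q^2\leq\|G\|_2^2+\frac{q^2}{3\gamma}\big\||\nabla^+G|\big\|_q^2 .
\end{equation}
By truncation we may assume that $G$ is bounded. Convexity gives $|\nabla^+G^{q/2}|\leq\frac q2G^{q/2-1}|\nabla^+G|$. Applying Lemma \ref{Prop}(ii) to $G^{q/2}$, and then H\"older's inequality,
$$
\|G\|_q^q\leq\|G\|_{q/2}^q+\frac{q^2}{4\gamma}\|G\|_q^{q-2}\big\||\nabla^+G|\big\|_q^2 .
$$
Hence $\|G\|_q^2\leq\|G\|_{q/2}^2+\frac{q^2}{4\gamma}\||\nabla^+G|\|_q^2$. Iterating until the exponent is at most $2$ gives \eqref{AS}.

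We may assume that $\cE(F)<\infty$. Let
$$
h_v=\bbE[(\nabla_vF)^2|\xi]^{1/2},\qquad H=\Big(\sum_vh_v^2\Big)^{1/2}.
$$
Then $\|H\|_2^2=2\cE(F)$, and $|\nabla^+G|\leq H$ for $G=|F-\bbE F|$. Applying \eqref{AS} to this $G$ and then to $H$, we see that it is enough to prove
\begin{equation}\label{Hgrad}
\big\||\nabla^+H|\big\|_{q'}\leq C[F]_{q',1}.
\end{equation}

On $\{H=0\}$ we have $|\nabla^+H|=0$. On $\{H>0\}$, the Cauchy-Schwarz inequality gives $\nabla_wH\leq\sum_v(h_v/H)\nabla_wh_v$. Set $\eta_{vw}=\bbE[(\nabla_wh_v)_+^2|\xi]^{1/2}$. Since $(h_v/H)_v$ is a unit vector, Minkowski's inequality and Schur's test yield
\begin{equation}\label{rows}
|\nabla^+H|\leq\|(\eta_{vw})\|_{\ell^2\to\ell^2}\leq\sup_v\sum_w\eta_{vw}+\sup_w\sum_v\eta_{vw}.
\end{equation}
If $v,w$ are far, the triangle inequality in the conditional $L^2$ space gives $\eta_{vw}^2\leq\bbE[(\nabla_w\nabla_vF)^2|\xi]$. For the other pairs we use $\eta_{vw}\leq h_v$. In view of \eqref{second}, in both cases
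$$
\|\eta_{vw}\|_{q'}\leq C\omega_{vw}^{-1}\,n_v^{q',1}(F).
$$
Now bound each supremum in \eqref{rows} by the corresponding $\ell^{q'}$ norm, take $L^{q'}$ norms, and apply \eqref{Schur}. This proves \eqref{Hgrad}. \qed

\section{Examples: lattice systems}\label{Ex1}
A field on $\bbZ^d$ with interactions of finite range is Markov for the graph which joins sites within that range. This graph has polynomial growth of order $d$. Finite volumes are included by making the spins outside the volume deterministic. Assumption \ref{Gap} is known, uniformly in the volume, in each of the following cases, so Theorem \ref{A} applies to them.

\begin{enumerate}
\item Independent spins, with $\ell=0$ and $\gamma=1$. This is the Efron-Stein inequality.

\item Fields whose Dobrushin interdependence matrix has row sums at most $c<1$, with $\ell=0$ and $\gamma=1-c$ \cite{Wu}.

\item The nearest neighbor ferromagnetic Ising model at any temperature above the critical one, with an arbitrary uniformly bounded, site dependent, external field. This follows from the log-Sobolev inequality of \cite{BD}.

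\item Measures on $\{-1,1\}^U$ proportional to $\exp(\frac12\langle \xi,J\xi\rangle+\langle h,\xi\rangle)$, where $h$ is arbitrary and $J$ is symmetric, of finite range, and has spectrum in an interval of length $c<1$. Here $\ell=0$ and $\gamma=1-c$ \cite{EKZ}. The couplings may have both signs.
\end{enumerate}

In all these cases the observables may vary from site to site, and the set $I$ may have any shape.

\section{Examples: inhomogeneous Markov chains and graphs of exponential growth}\label{Ex2}

\subsection{Uniformly elliptic inhomogeneous Markov chains}\label{MC}
Let $(\xi_j)_{j\geq0}$ be a Markov chain on standard Borel spaces whose transition kernels have densities with respect to reference probability measures. As in \cite{DH1,Haf}, suppose that the one step densities are at most $1/\varepsilon_0$ and the two step densities are at least $\varepsilon_0>0$. The chain is a Markov random field on the half line.

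\begin{proposition}
Assumption \ref{Gap} holds with $\gamma=1/3$ and some $\ell=\ell(\varepsilon_0)$. Hence Theorem \ref{A} applies with $d=1$.
\end{proposition}
\begin{proof}
For $k\geq2$ the $k$ step densities $p_j^{(k)}(y,z)$ are at least $\varepsilon_0$. By Doeblin's argument, their oscillation in $y$ is at most $\varepsilon_0^{-1}(1-\varepsilon_0)^{\lfloor(k-1)/2\rfloor}$. So $p_j^{(k)}(y,z)/p_j^{(k)}(y',z)\to1$ uniformly as $k\to\infty$. We can therefore fix $k$ so that, for every $N$, the Dobrushin matrix of $Y=(\xi_0,\xi_k,\dots,\xi_{Nk})$ has row sums at most $1/2$. Put $\ell=k-1$.

Let $F$ be a bounded function of $\xi_0,\dots,\xi_{(N-1)k}$. Given $Y$, the stretches between consecutive multiples of $k$ are independent. By the Efron-Stein inequality, $\bbE\Var(F|Y)\leq\sum_j\|Q_{jk}F\|_2^2$. By the Markov property, $\bbE[E_{jk}F|Y]$ does not depend on $\xi_{jk}$. Thus item (2) of Section \ref{Ex1}, applied to $Y$, gives
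$$
\Var(\bbE[F|Y])\leq2\sum_j\|\bbE[Q_{jk}F|Y]\|_2^2\leq2\sum_j\|Q_{jk}F\|_2^2.
$$
Adding the two bounds completes the proof.
\end{proof}

\subsection{Graphs of exponential growth}
Items (1), (2) and (4) of Section \ref{Ex1} hold for Markov fields on any finite graph of bounded degree, and there Theorem \ref{B} applies. Our last result shows that in this generality the exponent $\alpha$ cannot be chosen independently of the gap.

\begin{proposition}\label{tree}
For every $\varepsilon>0$ there are Ising models on the binary trees of depth $n\geq1$ which satisfy Assumption \ref{Gap} with $\ell=0$ and $\gamma$ independent of $n$, and for which the sum $S_n$ of the spins at the leaves satisfies $\sigma_n\to\infty$ and
$$
\sup_x|\bbP(S_n\leq\sigma_nx)-\Phi(x)|\geq c\,\sigma_n^{-\varepsilon},
$$
with $c>0$ independent of $n$.
\end{proposition}
\begin{proof}
Take the ferromagnetic model with free boundary and no external field, and let $\vartheta$ be the correlation across an edge. Assume that $2\vartheta^2<1$. Then the spectral gap of the Glauber dynamics is bounded below uniformly in $n$ \cite{BKMP}. Since $\bbE[\xi_u\xi_v]=\vartheta^{\rho(u,v)}$,
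$$
\sigma_n^2=2^n\Big(1+\frac12\sum_{j=1}^n(2\vartheta^2)^j\Big)\asymp2^n.
$$

Four leaves, not necessarily distinct, can be paired in three ways. Each pairing has a total length, and in a tree these lengths satisfy $l_1\leq l_2=l_3\leq4n$. The expectation of the product of the four spins is $\vartheta^{l_1}$, so their joint cumulant is $-2\vartheta^{l_2}\leq-2\vartheta^{4n}$. Summing over all quadruples,
$$
|\bbE(S_n/\sigma_n)^4-3|\geq c(2\vartheta^2)^{2n}.
$$
On the other hand, by Theorem \ref{B},
$$
|\bbE(S_n/\sigma_n)^4-3|\leq4\int|x|^3\Delta(x)\,dx\leq C\sup_x\Delta(x)^{1/2}.
$$
So $\sup_x\Delta(x)\geq c(2\vartheta^2)^{4n}$, and it remains to choose $2\vartheta^2\geq2^{-\varepsilon/8}$.
\end{proof}

\end{document}
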